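# A Short Proof of the Integrality Theorem for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cunningham and Geelen proved that an integral square matrix M is principally unimodular exactly when, for all integral q, every basic solution of the linear complementarity problem (q, M) is integral. We prove this in a few lines by adapting an argument of Veinott and Dantzig from linear programming. The proof writes down the required vector q explicitly, and uses neither pivoting nor induction. We also prove, without pivoting, the companion theorem that a solvable problem with a rank-symmetric matrix has a basic solution.

## Introduction

Throughout, M is a real matrix whose rows and columns are indexed by a finite set V. For $X,Y\subseteq V$, we write $M[X,Y]$ for the submatrix with row set X and column set Y, and abbreviate $M[X,X]$ to $M[X]$. The matrix M is *principally unimodular (PU)* if $\det M[X]\in\{0,1,-1\}$ for all $X\subseteq V$, where the empty matrix has determinant 1. The notion is due to Bouchet [1]. We put $\overline X=V\setminus X$. For a vector u, we write $u_X$ for the subvector indexed by X, and $\lfloor u\rfloor$ for the result of rounding every entry of u down.

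Given $q\in\mathbf R^V$, a *solution* of the *linear complementarity problem* $(q,M)$ is a pair $(w,z)$ of vectors in $\mathbf R^V$ with

$$
\begin{aligned}
w&=Mz+q, &&(1)\\
w_vz_v&=0\quad (v\in V), &&(2)\\
w,z&\ge 0. &&(3)
\end{aligned}
$$

A solution is *basic* if there is a set $X\subseteq V$ such that

$$
M[X]\text{ is nonsingular},\qquad w_X=0,\qquad z_{\overline X}=0. \qquad (4)
$$

Condition (4) implies (2), so any pair satisfying (1), (3) and (4) is a basic solution. The purpose of this note is to simplify the proof of the following result.

**Theorem 1 (Cunningham and Geelen [3])** *For $M\in\mathbf Z^{V\times V}$, each of these conditions implies the other:*

*(a) M is PU.*

*(b) Whenever $q\in\mathbf Z^V$, every basic solution of $(q,M)$ is integral.*

A solvable problem need not have a basic solution. The second theorem of [3] guarantees one when M is *rank-symmetric*, meaning that $M[X,Y]$ and $M[Y,X]$ have equal rank for all $X,Y\subseteq V$. We give a direct proof of this theorem too. It plays no part in the proof of Theorem 1.

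**Theorem 2 (Cunningham and Geelen [3])** *If $M\in\mathbf R^{V\times V}$ is rank-symmetric, then every solvable problem $(q,M)$ has a basic solution.*

Together the two theorems yield an existence result.

**Corollary 3 ([3])** *If M is integral, rank-symmetric and PU, then every solvable problem $(q,M)$ with q integral has an integral solution.* □

Further work on integral solutions includes that of Chandrasekaran, Kabadi and Sridhar [2], who study the matrices satisfying the conclusion of Corollary 3. Sumita, Kakimura and Makino [7] and Dubey and Neogy [4] relate the subject to total dual integrality.

One half of Theorem 1 is routine, and we argue it as in [3].

**Proposition 4** *In Theorem 1, (a) implies (b).*

**Proof** Let q be integral, and let $(w,z)$ and X satisfy (1) and (4). Then $M[X]z_X=-q_X$ and $\det M[X]=\pm1$, so $z_X$ is integral by Cramer's rule. Hence z and $w=Mz+q$ are integral. □

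## Linear programming

The idea for the other half comes from linear programming. Hoffman and Kruskal [5] showed that an integral matrix A is totally unimodular if and only if the polyhedron $\{x: Ax\ge b,\ x\ge0\}$ is integral for all integral b. Veinott and Dantzig [8] found a short proof; see also Schrijver [6, Chapter 19]. They take a column of the inverse of a basis matrix, and add an integral vector to make it nonnegative. The result is a basic feasible solution for some integral right-hand side.

Applied to the system (1), (3), their theorem involves all bases of $(I,\,-M)$ and characterizes total unimodularity of M, whereas condition (b) involves only the complementary bases. Their argument, however, treats one basis at a time, and so it can be used here. We carry out the shift by taking fractional parts. This makes every entry nonnegative, which gives (3), and it turns integral entries into zeros, which gives the condition $w_X=0$ in (4). None of the results quoted in this section is assumed below.

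## Proofs of Theorems 1 and 2

**Proof of Theorem 1.** In view of Proposition 4, assume (b). Let $A=M[X]$ be nonsingular, with $X\neq\emptyset$, and let u be any column of $A^{-1}$. Define

$$
z_X=u-\lfloor u\rfloor,\qquad z_{\overline X}=0,\qquad q=-\lfloor Mz\rfloor,\qquad w=Mz-\lfloor Mz\rfloor. \qquad (5)
$$

Then q is integral, $w=Mz+q$, and $w,z\ge0$. Since $Au$ is a column of the identity matrix, $(Mz)_X=Au-A\lfloor u\rfloor$ is integral, and so $w_X=0$. Thus $(w,z)$ is a basic solution of $(q,M)$. By (b), z is integral, and hence so is u.

Therefore $A^{-1}$ is integral. The integers $\det A$ and $\det A^{-1}$ have product 1, so $\det A=\pm1$. □

The next proof combines two standard arguments: the passage from a feasible point of a linear program to a vertex, and the proof that a column basis of a symmetric matrix indexes a nonsingular principal submatrix.

**Proof of Theorem 2.** Choose a solution $(w,z)$ for which the total number of nonzero entries of w and z is least. Put $S=\{v:z_v>0\}$ and $Y=\{v:w_v=0\}$. By (2), $S\subseteq Y$.

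The columns of $M[Y,S]$ are linearly independent. Otherwise there is a nonzero $d\in\mathbf R^V$ with $d_{\overline S}=0$ and $(Md)_Y=0$, and we may take d to have a negative entry. For every t, the pair $(w+tMd,\ z+td)$ satisfies (1) and vanishes wherever $(w,z)$ does. The largest $t\ge0$ for which this pair is nonnegative gives a solution with fewer nonzero entries, a contradiction.

We can therefore choose X, with $S\subseteq X\subseteq Y$, so that the columns of $M[Y,X]$ form a basis for the column space of $M[Y]$. Restricting to the rows in X, we see that the columns of $M[X]$ span the column space of $M[X,Y]$. By this and rank-symmetry,

$$
\operatorname{rank}M[X]=\operatorname{rank}M[X,Y]=\operatorname{rank}M[Y,X]=|X|.
$$

So $M[X]$ is nonsingular. The inclusions $S\subseteq X\subseteq Y$ give $z_{\overline X}=0$ and $w_X=0$, and hence $(w,z)$ is basic. □

## Remarks

To prove that (b) implies (a), Cunningham and Geelen first reduce to a principal submatrix with a single nonzero entry in each row and column. For such a submatrix, the signs of a basic pair are easy to control. In the numbering of their 1996 manuscript, the reduction is an induction that uses:

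- principal pivoting, and the correspondence between basic solutions before and after a pivot (Lemma 6 and the discussion following it);
- Tucker's formula for the principal minors of a pivoted matrix (Theorem 8);
- the structure of minimal nonsingular principal submatrices (Proposition 10);
- a claim that unimodular pivots preserve integrality of the data.

Formula (5) replaces the induction, these four ingredients, and the final choice of q. It works directly with the given matrix, and the only facts it needs about determinants are that they are multiplicative and that integral matrices have integral determinants.

The construction also gives a little more. Let M be integral, and let X be any set with $|\det M[X]|\ge2$, not necessarily a minimal one. Some column u of $M[X]^{-1}$ is nonintegral, and (5) turns it into a nonintegral basic solution for that same set X. All entries of w and z lie in $[0,1)$, so $|q_v|\le\sum_{j\in V}|m_{vj}|$ for each v, where $M=(m_{ij})$. Consequently it suffices to require (b) for the finitely many integral vectors q within these bounds.

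The pivoting proof is the only earlier proof of Theorem 1 known to us. Our comparison is with the 1996 manuscript of [3], and we have not examined the full texts of its journal version or of [2], [4] and [7]. We therefore cannot exclude that the relevance of [8] has been noticed before. The theorems are Cunningham and Geelen's, and the integral shift is Veinott and Dantzig's. The contribution of this note is to show that the shift alone proves the harder half of Theorem 1, and that neither theorem needs pivoting.
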